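\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{How deep must reinforced regression be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reinforced regression solves optimal stopping problems by using the value function of the next date as an additional basis function. Bayer, Belomestny, Hager, Pigato, Schoenmakers and Spokoiny cut the resulting recursion off at a depth $I$, in two ways that give similar results in their experiments. We ask how $I$ has to grow with the number $J$ of exercise dates, and find that the two variants are exponentially far apart. If the levels are trained consecutively, a power of $J$ is necessary. For a Black--Scholes put with an affine basis, every depth $I=o(J)$ even produces a limiting price of at least the strike. If the levels are trained concurrently, the average probability of exercise is at most $CJ^{-c/(I+1)}$ under regularity and non-degeneracy conditions, so that a depth of order $\log J$ is necessary. This bound is sharp up to constants. In an asset selling problem the concurrent variant converges at logarithmic depth, whereas the consecutive one fails at every sublinear depth.
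\end{abstract}

\maketitle

\section{Introduction}

Regression methods for optimal stopping replace the conditional expectations in the dynamic programming principle by projections onto a finite-dimensional space $\Psi$, see \cite{TVR01}. The projection errors pass through a maximum at every date. This creates an upward bias, which is known to accumulate when there are many dates, see \cite{Gla04,Ste14}.

One remedy is to let the algorithm generate basis functions of its own. For discounted Markov decision problems this idea appears, for instance, in \cite{PPLL07} and recently in \cite{FL26}. The \emph{reinforced regression} of \cite{BSSZ20} adds to $\Psi$ the approximate value function of the next date. That function is defined through the one after it, and so on, which makes the cost quadratic in the number $J$ of dates.

In \cite{BBH+20} the recursion is limited to a depth $I$ by means of a hierarchy $v^{(0)},\dots,v^{(I)}$, in which each level supplies the additional basis function for the level above. In \emph{algorithm A} every level is trained on its own values. In \emph{algorithm B} all levels are trained on the values of the top level. For fixed $I$ the cost is linear in $J$. The experiments of \cite{BBH+20}, with $J\le72$, suggest that B is slightly better than A and that two or three reinforced levels are enough, although $I=1$ falls behind as $J$ grows. The error bounds there are exponential in $J$, and the benefit of reinforcement is analyzed for $I=J$ only. We know of no result that relates the necessary depth to $J$.

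This paper gives such results. We work with exact projections, so that all effects are caused by the hierarchy and none by sampling.

\begin{itemize}
\item \emph{Algorithm A needs polynomial depth} (Theorem~\ref{thm:A1}), and linear depth under a sign condition and a geometric condition (Theorem~\ref{thm:A2}). At smaller depths its value functions fall back into $\Psi$. In the max-call benchmark of \cite{BBH+20}, with two assets and the basis of degree one, any $I=o(\sqrt J)$ gives a limiting price of at least $100$. The true price is below $21$.
\item \emph{Algorithm B needs logarithmic depth} (Theorem~\ref{thm:B}). On a set where the payoff is linearly independent of $\Psi$ in a quantitative sense, the probability of the computed exercise region is at most $CJ^{-c/(I+1)}$ on average over the dates.
\item \emph{The linear and the logarithmic order are attained in the same problem} (Theorem~\ref{thm:sell}). In an asset selling problem with a small parameter $q$, the critical depth of B is $\log J/(\log(1/q)+O(1))$, while that of A lies between $cqJ$ and $J$.
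\end{itemize}

All proofs use the \emph{exercise premium}, the positive part of payoff minus computed continuation value. For a level that is trained on its own values, the expected premiums have a bounded sum, so they are of order $1/J$ on average. In A this applies to every level. Since the premiums are the only source of functions outside $\Psi$, many levels are needed to leave $\Psi$. In B it applies to the top level only. There we show that, on an exercise region of fixed probability, the premium cannot decrease faster than geometrically with the level.

\subsection*{Outline of the paper}
Section~\ref{sec:setting} defines the algorithms and bounds the premiums. Algorithms A and B are analyzed in Sections~\ref{sec:A} and~\ref{sec:B}. Section~\ref{sec:ex} treats Bermudan options and the asset selling problem, and ends with the limitations of the results.

\section{Setting}\label{sec:setting}

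Let $(X_j)_{j=0}^J$ be a Markov chain with marginal laws $\mu_j$, and put $P_j\phi(x)=\E[\phi(X_{j+1})\mid X_j=x]$. We write $\mu_j(\phi)$ for integrals, and $\ip\cdot\cdot_j$, $\|\cdot\|_j$ for the inner product and norm of $L^2(\mu_j)$. For payoffs $g_j\ge0$ the true value functions are $v_J^*=g_J$ and $v_j^*=\max(g_j,P_jv_{j+1}^*)$.

Let $\Psi$ be a finite-dimensional space of functions that contains the constants. All payoffs and all elements of $\Psi$ belong to every $L^2(\mu_j)$, and $\|\cdot\|_j$ is a norm on $\Psi$. (If $X_0$ is deterministic we waive the last condition at $j=0$, where only values at $X_0$ matter.) Denote by $\Pi_j$ and $\Pi_j[w]$ the orthogonal projections in $L^2(\mu_j)$ onto $\Psi$ and onto $\Psi+\R w$. The latter returns an everywhere defined function $\psi+\gamma w$. We call $\gamma$ the \emph{reinforcement coefficient}, and take $\gamma=0$ if $w$ agrees $\mu_j$-a.e.\ with an element of $\Psi$.

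The algorithms of \cite[Section 3]{BBH+20} set $v_J^{(i)}=g_J$ for $0\le i\le I$ and, for $j<J$,
\[
c_j^{(0)}=\Pi_jy_j^{(0)},\qquad
c_j^{(i)}=\Pi_j\bigl[v_{j+1}^{(i-1)}\bigr]y_j^{(i)}\quad(i\ge1),\qquad
v_j^{(i)}=\max\bigl(g_j,c_j^{(i)}\bigr).
\]
They differ in the regression targets:
\[
y_j^{(i)}=P_jv_{j+1}^{(i)}\quad\text{in algorithm A},\qquad
y_j^{(i)}=P_jv_{j+1}^{(I)}\quad\text{in algorithm B}.
\]
For $I=0$ both are the method of \cite{TVR01}, and for $I=J$ their top level is that of \cite{BSSZ20}. The computed \emph{price} is $\mu_0(v_0^{(I)})$, and the computed \emph{exercise regions} are $\Ex_j=\{g_j\ge c_j^{(I)}\}$.

\begin{assumption}\label{ass:u}
There are $u_j\in\Psi$ with $u_j\ge g_j$, $P_ju_{j+1}=u_j$ and $\|u_J\|_J\le1$.
\end{assumption}

This assumption is in force throughout. The bound $1$ is a normalization, because the algorithms are positively homogeneous in the payoffs. If $g_j\le1$ for all $j$, we take $u_j=1$.

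\begin{lemma}\label{lem:budget}
Let $(v_j,c_j,y_j)$ be any level of algorithm A or the top level of algorithm B. Put $b_j=(g_j-c_j)^+$ and
\[
\xi_j=\bigl(\|v_{j+1}-u_{j+1}\|_{j+1}^2-\|y_j-u_j\|_j^2\bigr)+\|y_j-c_j\|_j^2+\|b_j\|_j^2 .
\]
Then $v_j,c_j,y_j$ are within distance $1$ of $u_j$ in $L^2(\mu_j)$, and
\[
\mu_j(v_j)=\mu_{j+1}(v_{j+1})+\mu_j(b_j),\qquad
\sum_{j<J}\mu_j(b_j)\le2,\qquad \sum_{j<J}\xi_j\le1 .
\]
\end{lemma}

\begin{proof}
We use the Fej\'er monotonicity argument for projection methods, cf.\ \cite{BB96}. The bracket in $\xi_j$ is non-negative by Jensen's inequality. Since $u_j$ lies in the regression space, $\|y_j-u_j\|_j^2=\|y_j-c_j\|_j^2+\|c_j-u_j\|_j^2$. Since $g_j\le u_j$, we have $(c_j-u_j)^2\ge(v_j-u_j)^2+b_j^2$. Thus
\[
\|v_j-u_j\|_j^2+\xi_j\le\|v_{j+1}-u_{j+1}\|_{j+1}^2,\qquad \|v_J-u_J\|_J\le1 .
\]
This gives the distances and the bound on $\sum\xi_j$. The projections preserve means and $v_j=c_j+b_j$, which gives the identity. Summing it yields $\sum\mu_j(b_j)\le\mu_0(v_0)\le2$.
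\end{proof}

For $j<J-I$, the function $v_j^{(I)}$ is built from the levels $l=0,\dots,I$ at the dates $j+I-l$. We call this sequence the \emph{diagonal} ending at $j$. When a diagonal is fixed, we index its objects by level. Thus $\mu_l$, $\|\cdot\|_l$, $\Pi_l$ and $g_l$ refer to the date $j+I-l$, and we put
\[
c_l=c_{j+I-l}^{(l)},\quad y_l=y_{j+I-l}^{(l)},\quad b_l=(g_l-c_l)^+,\quad w_l=c_l+b_l,\quad
\beta_l=\mu_l(b_l),\quad E_l=\{g_l\ge c_l\}.
\]
Let $\gamma_l$ be the coefficient of $w_{l-1}$ in $c_l$. With $U_{-1}=0$ and $\gamma_0=0$, induction gives functions $\psi_l\in\Psi$ such that
\begin{equation}\label{eq:diag}
c_l=\psi_l+\gamma_lU_{l-1},\qquad w_l=\psi_l+U_l,\qquad U_l=\gamma_lU_{l-1}+b_l .
\end{equation}
In particular,
\begin{equation}\label{eq:base}
c_l=\psi_l\quad\text{outside }E_0\cup\dots\cup E_{l-1}.
\end{equation}
In the next two sections $L\ge1$ and $\alpha\in(0,1]$ are given, and $C$ denotes constants that depend only on them.

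\section{Depth analysis of algorithm A}\label{sec:A}

Let $\nu$ be a measure with $\nu\le\mu_j$ for all $j$. The first result uses a margin condition, of the kind employed for Bermudan options in \cite{Bel11}.

\begin{theorem}\label{thm:A1}
Suppose that for every $j$ and every $\psi\in\Psi$,
\begin{equation}\label{eq:marginA}
\nu(g_j-\psi>1/L)\ge1/L\qquad\text{or}\qquad \nu(|g_j-\psi|\le t)\le Lt^\alpha\ \text{ for all }t>0 .
\end{equation}
Then in algorithm A there are sets $S_j\supset\Ex_j$ such that $v_j^{(I)}$ coincides with an element of $\Psi$ outside $S_j$, and
\[
\frac1J\sum_{j<J}\nu(S_j)\le C(I+1)J^{-\alpha/(1+\alpha)} .
\]
\end{theorem}

\begin{proof}
Put $\kappa=\alpha/(1+\alpha)$. For $j\ge J-I$ let $S_j$ be the whole state space. For $j<J-I$ consider the diagonal ending at $j$, and put $S_j=E_0\cup\dots\cup E_I$ and $\sigma=\sum_l\beta_l^\kappa$. We claim that $\nu(S_j)\le C\sigma$. We may assume $(2L+1)\sigma<1/L$, as the claim is trivial otherwise.

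Let $H_l=\bigcup_{m<l}E_m$, and suppose inductively that $\nu(H_l)\le(L+1)\sum_{m<l}\beta_m^\kappa$. By \eqref{eq:base} and Markov's inequality,
\[
\nu(g_l-\psi_l>1/L)\le\nu(H_l)+L\beta_l<1/L .
\]
So the second alternative in \eqref{eq:marginA} holds for $\psi_l$, and
\[
\nu(E_l\setminus H_l)\le\inf_{t>0}\bigl(Lt^\alpha+\beta_l/t\bigr)\le(L+1)\beta_l^\kappa .
\]
This proves the claim. Now sum over $j$. By Lemma~\ref{lem:budget} and concavity, each level contributes at most $J(2/J)^\kappa$ to the sum of the $\sigma$'s.
\end{proof}

Large reinforcement coefficients can magnify small premiums, so \eqref{eq:diag} does not directly give a bound of order $I/J$. We therefore follow a quantity that is invariant under scaling, namely the share of the mass of $U_l$ that lies in a given set.

\begin{theorem}\label{thm:A2}
Suppose that all reinforcement coefficients of algorithm A are non-negative. Let the set $G$ and $\eta\in(0,1]$ be such that, for all $j$ and $\psi\in\Psi$,
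\begin{equation}\label{eq:touch}
\nu(|\psi|)\le L\,\nu(|\psi|\one_G),\qquad\text{and}\qquad
\nu\bigl((g_j-\psi)^+\bigr)\le\eta\ \Longrightarrow\ \psi\ge g_j\text{ on }G .
\end{equation}
Then
\[
\frac1J\sum_{j<J}\ \inf_{\psi\in\Psi}\nu\bigl(|v_j^{(I)}-\psi|\one_G\bigr)\le\frac{18L}{\eta}\,\frac{I+1}J .
\]
\end{theorem}

\begin{proof}
Fix a diagonal. All $U_l$ are non-negative. Put $r_l=\nu(U_l\one_G)/\nu(U_l)$, with $0/0=0$. By \eqref{eq:diag},
\[
\nu(U_l\one_G)\le r_{l-1}\nu(U_l)+\nu(b_l\one_G).
\]
If $\nu(U_l)>\eta$, this gives $r_l\le r_{l-1}+\beta_l/\eta$. If $\nu(U_l)\le\eta$, then $g_l-\psi_l\le U_l$ and \eqref{eq:touch} show that $c_l\ge\psi_l\ge g_l$ on $G$. Hence $b_l\one_G=0$ and $r_l\le r_{l-1}$. Altogether, $r_I\le\eta^{-1}\sum_l\beta_l$.

Since $\nu(w_I)\le2$, we have
\[
\nu(U_I)\le2+\nu(|\psi_I|)\le2+L\bigl(2+r_I\nu(U_I)\bigr).
\]
If $r_I\le1/(2L)$, then $\nu(U_I)\le8L$, and the infimum in the statement is at most $\nu(U_I\one_G)\le8Lr_I$. Otherwise the choice $\psi=0$ bounds it by $2\le4Lr_I$. By Lemma~\ref{lem:budget}, the dates $j<J-I$ therefore contribute at most $16L(I+1)/\eta$ to the sum. The other dates contribute at most $2I$.
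\end{proof}

\section{Depth analysis of algorithm B}\label{sec:B}

In algorithm B the lower levels may have premiums of order one, and a different argument is needed.

\begin{assumption}\label{ass:B}
There is a set $G$ such that the following holds at all dates.
\begin{enumerate}
\item[(i)] $0\le g_j\le1$ and $|g_j-g_{j+1}|\le L/J$.
\item[(ii)] $\mu_j\le(1+L/J)\mu_{j+1}$, and $\|\psi\|_{L^4(\mu_j)}\le L\|\psi\|_j$ for $\psi\in\Psi$.
\item[(iii)] $\|P_j\phi-\phi\|_j^2\le L\bigl(\|\phi\|_{j+1}^2-\|P_j\phi\|_j^2\bigr)$ for $\phi\in L^2(\mu_{j+1})$.
\item[(iv)] For all non-zero $(\lambda,\psi)\in\R\times\Psi$ and $t>0$,
\[
\mu_j\bigl(G\cap\{|\lambda g_j+\psi|\le t(|\lambda|+\|\psi\|_j)\}\bigr)\le Lt^\alpha .
\]
\end{enumerate}
\end{assumption}

Conditions (i)--(iii) are meant for a fixed continuous-time model observed on a fine grid. For a stationary reversible process, (iii) holds with $L=1$ by the spectral theorem. The Black--Scholes model is treated in Section~\ref{sec:BS}.

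\begin{theorem}\label{thm:B}
Under Assumption~\ref{ass:B}, algorithm B satisfies, for all $I\ge0$ and $J\ge1$,
\[
\frac1J\sum_{j<J}\mu_j(G\cap\Ex_j)\le C\,J^{-\frac{\alpha}{256(I+1)}} .
\]
\end{theorem}

The proof takes the rest of this section. Put $\eps=J^{-1/64}$. We may assume that $J$ is large and that $8^I\le1/\eps$, since otherwise the right-hand side exceeds $1$ for a suitable $C$. In particular $I\le\log(1/\eps)$.

Apply Lemma~\ref{lem:budget} to the top level with $u_j=1$. The bracket in $\xi_j$ then equals $\|v_{j+1}\|_{j+1}^2-\|y_j\|_j^2$. Call $j<J-I$ \emph{regular} if $\xi_n+\mu_n(b_n)\le J^{-1/2}$ at all dates $n=j,\dots,j+I$. At most $3(I+1)\sqrt J+I$ dates are not regular, which is a fraction $O(\eps)$.

We fix a regular date and the diagonal ending there. Then $\beta_I\le\eps^{32}$, and $\mu_l\le2\mu_k$ for levels $k\le l$. Let $V_l$ be the \emph{top-level} value function at the date of level $l$, so that $y_{l+1}$ is the conditional expectation of $V_l$. Put
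\[
p_l=\Pi_ly_l=\Pi_lc_l,\qquad z_l=c_l-p_l,\qquad f_l=g_l-p_l,\qquad a_l^2=\|z_l\|_l^2+\|b_l\|_l^2 .
\]
From $\|c_l-1\|_l\le\|y_l-1\|_l\le1$ we get $\|p_l\|_l\le2$, $\|z_l\|_l\le1$ and $\|b_l\|_l\le1$. Note that
\begin{equation}\label{eq:contact}
z_l+b_l=f_l\quad\text{on }E_l .
\end{equation}
We first show that the target changes little along the diagonal.

\begin{lemma}\label{lem:slow}
For $l<I$, $\phi\in L^2(\mu_l)$ and $\psi\in\Psi$ we have $\|V_l-y_l\|_l\le2\eps^{16}$ and
\begin{align}
|\ip\psi\phi_{l+1}-\ip\psi\phi_l|&\le C\eps^{16}\|\psi\|_l\|\phi\|_l,\label{eq:s1}\\
\|p_{l+1}-p_l\|_{l+1}&\le C\eps^8,\label{eq:s2}\\
|\ip{y_{l+1}-p_{l+1}}\phi_{l+1}-\ip{y_l-p_l}\phi_l|&\le C\eps^8\|\phi\|_l .\label{eq:s3}
\end{align}
On $\Psi$, the norms $\|\cdot\|_0,\dots,\|\cdot\|_I$ agree up to a factor $2$.
\end{lemma}

\begin{proof}
The first bound follows from regularity. Let $\rho=d\mu_{l+1}/d\mu_l$. By (ii), $|\rho-1|\le1$ and $|\rho-1|\le1-\rho+2L/J$. Hence $\mu_l((\rho-1)^4)\le2L/J$, and \eqref{eq:s1} follows from H\"older's inequality and (ii). Taking $\phi=\psi$ gives the comparison of norms.

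By (iii) and regularity, $\|y_{l+1}-V_l\|_{l+1}\le C\eps^{16}$. Therefore
\[
\mu_l\bigl((1-\rho)V_l^2\bigr)=\bigl(\|V_l\|_l^2-\|y_{l+1}\|_{l+1}^2\bigr)+\bigl(\|y_{l+1}\|_{l+1}^2-\|V_l\|_{l+1}^2\bigr)\le C\eps^{16},
\]
and so $\|(\rho-1)V_l\|_l\le C\eps^8$. It follows that
\[
\ip{y_{l+1}}\phi_{l+1}-\ip{y_l}\phi_l=\ip{y_{l+1}-V_l}\phi_{l+1}+\ip{(\rho-1)V_l}\phi_l+\ip{V_l-y_l}\phi_l
\]
has modulus at most $C\eps^8\|\phi\|_l$. For $\phi\in\Psi$ the left side equals $\ip{p_{l+1}}\phi_{l+1}-\ip{p_l}\phi_l$. Taking $\phi=p_{l+1}-p_l$ and using \eqref{eq:s1} gives \eqref{eq:s2}. The last display, \eqref{eq:s1} and \eqref{eq:s2} together give \eqref{eq:s3}.
\end{proof}

Let $k_0$ be the first level with $a_l\ge\eps$, and $k_0=I+1$ if there is none. Write $\Gamma_{k,l}=\gamma_{k+1}\cdots\gamma_l$. The next lemma is the key step. Because the target almost dominates the payoff, the reinforcement coefficients are positive without any further assumption.

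\begin{lemma}\label{lem:pos}
For $k_0\le k<l\le I$ we have $0<\Gamma_{k,l}\le2\eps^{-5}$.
\end{lemma}

\begin{proof}
For $l<I$ put $s_l=\ip{y_{l+1}-p_{l+1}}{z_l+b_l}_{l+1}$. Since $z_l$ lies in the regression space of level $l$, we have $\ip{y_l-p_l}{z_l}_l=\|z_l\|_l^2$. Since $V_l\ge g_l$ and $b_l\ge0$, \eqref{eq:contact} gives $\ip{V_l-p_l}{b_l}_l\ge\ip{z_l+b_l}{b_l}_l$. By Lemma~\ref{lem:slow},
\[
s_l\ge\|z_l\|_l^2+\ip{z_l}{b_l}_l+\|b_l\|_l^2-C\eps^8\ge\tfrac12a_l^2-C\eps^8 .
\]
Suppose that $a_l\ge\eps^2$, so that $s_l\ge a_l^2/4$. With $\pi_l=\Pi_{l+1}(z_l+b_l)$, the regression at level $l+1$ reads
\begin{equation}\label{eq:z}
z_{l+1}=\gamma_{l+1}(z_l+b_l-\pi_l),\qquad \gamma_{l+1}=\frac{s_l}{\|z_l+b_l-\pi_l\|_{l+1}^2}.
\end{equation}
The norm in the denominator is at most $2a_l$, and it is non-zero because $s_l>0$. Hence
\[
a_{l+1}\ge\|z_{l+1}\|_{l+1}\ge\frac{a_l}8,\qquad
0<\gamma_{l+1}=\frac{\|z_{l+1}\|_{l+1}^2}{s_l}\le\frac{4a_{l+1}^2}{a_l^2}.
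\]
By induction $a_l\ge8^{k_0-l}\eps\ge\eps^2$ for all $l\ge k_0$. The product telescopes, and $\Gamma_{k,l}\le4^Ia_l^2/a_k^2\le2\eps^{-5}$.
\end{proof}

Positivity prevents the premiums of different levels from cancelling. To use this, set $\beta_{-1}=1$, and call a pair $k<l\le I$ \emph{admissible} if $k=-1$, or if $k\ge k_0$ and $\beta_k\ge\eps$. Let $\mu$ be the restriction of $\mu_I$ to $G$, and put $\omega=\sum_{m<I}|f_{m+1}-f_m|$.

\begin{lemma}\label{lem:piece}
For every admissible pair there is a function $D_{k,l}$ with
\begin{equation}\label{eq:small}
\mu(|D_{k,l}|\le t\beta_k)\le Ct^\alpha,\qquad t>0,
\end{equation}
such that $|c_l-g_l-D_{k,l}|\le\omega$ on $E_k\setminus(E_{k+1}\cup\dots\cup E_{l-1})$. Here $E_{-1}$ is the whole state space.
\end{lemma}

\begin{proof}
For $k=-1$ take $D_{-1,l}=\psi_l-g_l$, and use \eqref{eq:base} and (iv). Let $k\ge k_0$. On the indicated set, \eqref{eq:contact} and \eqref{eq:z} give
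\[
z_l=\Gamma_{k,l}f_k-\pi,\qquad\text{where}\quad \pi=\sum_{m=k}^{l-1}\Gamma_{m,l}\pi_m\in\Psi .
\]
Put $\lambda=\Gamma_{k,l}-1$ and $D_{k,l}=\lambda f_k-\pi$. On that set $c_l-g_l=z_l-f_l=D_{k,l}+f_k-f_l$, as required.

Write $D_{k,l}=\lambda g_k+\psi$ and $N=|\lambda|+\|\psi\|_k$. By (iv) it remains to show that $N\ge\beta_k/8$. This is clear if $|\lambda|\ge1/2$, so let $\Gamma_{k,l}\ge1/2$. We have $\mu_{m+1}(\pi_m)=\mu_{m+1}(z_m+b_m)$ and $\mu_m(z_m+b_m)=\beta_m$. At most $I+1$ applications of \eqref{eq:s1} with the constant function thus give $\mu_k(\pi_m)\ge\beta_m-C\eps^{15}$. Since $\pi=-\psi-\lambda p_k$, Lemma~\ref{lem:pos} yields
\[
2N\ge\|\pi\|_k\ge\mu_k(\pi)\ge\Gamma_{k,l}\beta_k-CI\eps^{10}\ge\beta_k/4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
It suffices to show that $\mu(E_I)\le C\eps^{\alpha/(4(I+1))}$. We first discard three kinds of sets.
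\begin{itemize}
\item The sets $E_l$ with $l<k_0$. For these levels $\|z_l+b_l\|_l^2\le2\eps^2$, so \eqref{eq:contact} and (iv) give
\[
\mu(E_l)\le\mu(|f_l|\le\sqrt\eps)+\mu(|z_l+b_l|>\sqrt\eps)\le C\eps^{\alpha/2}.
\]
\item The set $\{\omega>\eps^4\}$. Its measure is at most $CI\eps^4$ by (i) and \eqref{eq:s2}.
\item The sets $\{|D_{k,l}|\le2\eps^4\}$ for admissible pairs. Each has measure at most $C\eps^{3\alpha}$ by \eqref{eq:small}.
\end{itemize}
We also discard the null sets $\{b_l>0\}$ of the levels with $\beta_l=0$. The total measure removed is at most $C(I+1)^2\eps^{\alpha/2}\le C\eps^{\alpha/4}$.

For admissible pairs define
\[
W_{k,l}=\frac{2\beta_k}{|D_{k,l}|}\cdot\frac{b_l}{\beta_l},\qquad
W_l=\max\Bigl(1,\ \max_k2^{k-l}W_{k,l}\Bigr),
\]
with $W_{k,l}=0$ if $\beta_l=0$. Applying \eqref{eq:small} to the first factor and Markov's inequality to the second, we get $\mu(W_{k,l}>t)\le Ct^{-\alpha/2}$ for $t\ge1$. Hence $\mu(W_{k,l}^{\alpha/4})\le C$. Summing a geometric series gives $\mu(W_l^{\alpha/4})\le C$.

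Let $x\in G\cap E_I$ be a point that has not been discarded. Put $l_0=-1$, and let $l_1<l_2<\cdots$ be the levels $l$ with $x\in E_l$. All of these are at least $k_0$, and the last one is $I$. Since $\beta_I<\eps$, there is a first $s$ with $\beta_{l_s}<\eps$. For $1\le n\le s$ the pair $(k,l)=(l_{n-1},l_n)$ is admissible, and Lemma~\ref{lem:piece} gives
\[
b_l(x)=|c_l-g_l|(x)\ge\tfrac12|D_{k,l}(x)|>0 .
\]
Thus $\beta_l>0$ and $W_{k,l}(x)\ge\beta_k/\beta_l$. Multiplying over $n$, we obtain
\[
\frac1\eps<\frac1{\beta_{l_s}}\le\prod_{n=1}^sW_{l_{n-1},l_n}(x)\le2^{I+1}\prod_{l=0}^IW_l(x).
\]
By the inequality of arithmetic and geometric means,
\[
\eps^{-\frac\alpha{4(I+1)}}\le\frac{2^{\alpha/4}}{I+1}\sum_{l=0}^IW_l(x)^{\alpha/4}.
\]
The right side has $\mu$-integral at most $C$, and Markov's inequality completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Bermudan options}\label{sec:BS}

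Let $X^1,\dots,X^d$ be independent geometric Brownian motions started at $x_0$, with volatility $\sigma>0$ and drift $r-\delta$, where $r,\delta\ge0$. Put $h=T/J$, $t_j=jh$, $X_j=X(t_j)$ and $g_j=e^{-rt_j}g$. The horizon $T$ and the basis stay fixed as $J\to\infty$, and constants may now depend on them and on the model. As in \cite[Section 7.1]{BBH+20}, let $\Psi_n$ consist of the polynomials of degree at most $n\ge1$ in the sorted prices.

The functions computed at a date do not depend on earlier dates. We may therefore apply our theorems to the dates $t_j\ge\tau$, for any fixed $\tau\in(0,T)$. At these dates the densities of $\mu_j$ are uniformly bounded above and below on each compact box in $(0,\infty)^d$. So we can take for $\nu$ a small multiple of Lebesgue measure on such a box. Up to normalization, Assumption~\ref{ass:u} holds for puts with a constant, and for the max-call with $u_j(x)=e^{-(r-\delta)t_j}\sum_kx^k$.

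\begin{corollary}\label{cor:A}
Run algorithm A with depth $I=I(J)$, and let $K>0$ be the strike.
\begin{enumerate}
\item[(a)] Let $g(x)=(\max_kx^k-K)^+$, $\Psi=\Psi_n$ and $I=o(J^{1/(n+1)})$. Then $J^{-1}\sum_j\mu_j(\Ex_j)\to0$. If $n=1$, the lower limit of the computed price is at least $x_0$.
\item[(b)] Let $d=1$, $\Psi=\Psi_1$ and $I=o(J)$. Then the lower limit of the computed price is at least $x_0$ for the call $(x-K)^+$, and at least $K$ for the put $(K-x)^+$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $G=[1/R,R]^d$ with $1/R<K<R$.

\emph{Step 1: Theorem~\ref{thm:A1} applies in case (a).} Let $\nu$ live on $G$. We have $g_j=\ell_j^+$ with $\ell_j=e^{-rt_j}(\max_kx^k-K)\in\Psi_n$. Choose $a>0$ such that the sets $\{\ell_j>2a\}$ and $\{\ell_j<-2a\}$ have $\nu$-measure at least $a$. If $\sup_G|\psi|\le a$ or $\sup_G|\psi-\ell_j|\le a$, then $g_j-\psi>a$ on one of these sets, which is the first alternative of \eqref{eq:marginA}.

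Otherwise we use the inequality of \cite{BG73}: for a polynomial $Q$ of degree at most $n$, a convex body $V\subset\R^d$ and a measurable $S\subset V$,
\[
\sup_V|Q|\le(4d|V|/|S|)^n\sup_S|Q| .
\]
Apply it to $\psi$ and to $\psi-\ell_j$ on each part of $G$ with a fixed order of the coordinates. By symmetry, the supremum over each part is the supremum over $G$. This gives the second alternative with $\alpha=1/n$. Letting $R\to\infty$ and $\tau\to0$ in the conclusion of Theorem~\ref{thm:A1} proves the first claim of (a).

\emph{Step 2: Theorem~\ref{thm:A2} applies in case (b).} If $y$ and $w$ are convex, the coefficient of $w$ in $\Pi_j[w]y$ is non-negative. This follows from a classical sign-change argument, cf.\ \cite{KN63}. The function $\tilde w=w-\Pi_jw$ is convex and orthogonal to the affine functions. Unless it vanishes, it must change sign twice, so it is negative exactly on an interval $(x_1,x_2)$ with $0<x_1<x_2<\infty$. If the affine function $\ell$ interpolates $y$ at $x_1$ and $x_2$, then $\ip y{\tilde w}_j=\ip{y-\ell}{\tilde w}_j\ge0$. Since $P_j$ preserves convexity, backward induction shows that all $v_j^{(i)}$ are convex and all reinforcement coefficients are non-negative.

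Let $\nu$ live on $[1/(2R),2R]$. The first condition in \eqref{eq:touch} is an equivalence of norms. If the second failed for every $\eta$, there would be affine $\psi_k$ with $\nu((g-\psi_k)^+)\to0$ and $\max_G(g-\psi_k)>0$. Divide by $1+\nu(|\psi_k|)$ and pass to a limit $\lambda g-\psi$, with $\lambda\ge0$ and $(\lambda,\psi)\ne0$. This function is convex, non-positive on $[1/(2R),2R]$, and zero at an interior point. So it vanishes on that interval, which is impossible because $g$ has a kink there.

\emph{Step 3: the price.} Pass to a subsequence along which the price tends to its lower limit $\Lambda$, which is finite by Lemma~\ref{lem:budget}. Fix $t\in(0,T)$ and $\tau<t$. The averages in Theorem~\ref{thm:A1} or~\ref{thm:A2} tend to zero. Hence there are dates $j=j(J)$ with $t_j\to t$, and $\psi^J\in\Psi_1$, such that $v_j^{(I)}-\psi^J\to0$ in measure on $G$. By Lemma~\ref{lem:budget}, $\mu_j(v_j^{(I)})$ is at most the price. Thus $(\psi^J)$ is bounded in measure on $G$, and therefore bounded in the finite-dimensional space $\Psi_1$. A limit point $\psi_R$ satisfies $\psi_R\ge e^{-rt}g$ on $G$ and, by Fatou's lemma, $\E[(\psi_R\one_G)(X(t))]\le\Lambda$. The $\psi_R$ are again bounded, and a limit point as $R\to\infty$ satisfies
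\[
\psi\in\Psi_1,\qquad\psi\ge e^{-rt}g\ \text{ on }(0,\infty)^d,\qquad\E\,\psi(X(t))\le\Lambda .
\]
Now $\psi$ is a constant plus a positively homogeneous function of degree one. Letting $x$ tend to $0$ and to $\infty$ along rays gives $\psi\ge e^{-rt}\max_kx^k$ for calls and $\psi\ge e^{-rt}K$ for the put. So $\Lambda\ge e^{-\delta t}x_0$ and $\Lambda\ge e^{-rt}K$, respectively. Let $t\to0$.
\end{proof}

For the data $d=2$, $x_0=K=100$, $T=1$, $r=0.05$, $\delta=0.1$, $\sigma=0.2$ of \cite{BBH+20}, the true max-call price is at most that of two European calls without dividends. It is therefore less than $21$ for every $J$.

\begin{corollary}\label{cor:B}
Let $g$ be bounded, and let the elements of $\Psi$ grow at most exponentially in the log-prices. Let $G$ be a compact box such that $g$ and a basis of $\Psi$ are real analytic and linearly independent on a connected neighbourhood of $G$. For each $\tau\in(0,T)$ there are $c,C>0$ such that algorithm B satisfies
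\[
\frac1J\sum_{j:\ \tau\le t_j<T}\mu_j(G\cap\Ex_j)\le CJ^{-c/(I+1)}\qquad\text{for all }I,J .
\]
\end{corollary}

\begin{proof}
We normalize $g\le1$ and check Assumption~\ref{ass:B}. Condition (i) is clear. The log-prices form a Brownian motion with a drift vector $\vartheta$. Denote its laws by $m_t$ and its generator by $\mathcal L$. Comparing Gaussian densities gives
\[
m_s\le(t/s)^{d/2}e^{|\vartheta|^2(t-s)/(2\sigma^2)}\,m_t,\qquad 0<s<t .
\]
Together with the equivalence of norms on $\Psi$, which is uniform for $t\in[\tau,T]$, this gives (ii).

For (iii), let $\phi=\sum_n\phi_n$ be the Hermite expansion in $L^2(m_{t_{j+1}})$, grouped by degree. The functions $P_j\phi_n$ are orthogonal in $L^2(m_{t_j})$, with squared norms $(t_j/t_{j+1})^n\|\phi_n\|_{j+1}^2$. Hence
\begin{equation}\label{eq:herm}
\|\phi\|_{j+1}^2-\|P_j\phi\|_j^2\ge c\sum_n\min(1,nh)\|\phi_n\|_{j+1}^2 .
\end{equation}
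Split $\phi=\phi'+\phi''$ according to $nh\le1$ and $nh>1$. By (ii), $\|P_j\phi''-\phi''\|_j\le C\|\phi''\|_{j+1}$. A partial derivative maps the Hermite space of degree $n$ to that of degree $n-1$, with norm at most $C\sqrt n$. Dynkin's formula therefore gives
\[
\|P_j\phi'-\phi'\|_j\le\int_0^h\|\mathcal L\phi'\|_{L^2(m_{t_j+s})}\,ds\le C\Bigl(\sum_{nh\le1}(nh)^2\|\phi_n\|_{j+1}^2\Bigr)^{1/2}.
\]
Now (iii) follows from \eqref{eq:herm}.

For (iv), normalize $D=\lambda g+\psi$. By analyticity and independence, at each $x\in G$ some directional derivative of $D$, of some order $k\ge0$, is non-zero. It stays bounded away from zero in a neighbourhood of $(D,x)$, and finitely many such neighbourhoods cover all pairs. If $k=0$, small sublevel sets miss the neighbourhood. If $k\ge1$, we use Fubini's theorem and the sublevel set lemma (see \cite{CCW99}): if $|F^{(k)}|\ge a$ on an interval, then $\{|F|\le t\}$ has measure at most $C_k(t/a)^{1/k}$ in that interval. This gives (iv) for some $\alpha>0$.
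\end{proof}

For example, take the one-asset put with $r>0$, and polynomials of any fixed degree in $\log x$. At every date the true exercise region contains that of the perpetual American put. By Corollary~\ref{cor:B}, if $I=o(\log J)$, the in-the-money part of the computed exercise region has vanishing average probability.

\subsection{An asset selling problem}

Let $G=[2/3,3/4]$. Let $\mu$ spread mass $q$ uniformly over $G$, and put mass $p=(1-q)/2$ on each of the points $0$ and $1$. The first offer $X_0$ has law $\mu$. At each step, with probability $h=\theta/J$, the current offer is replaced by an independent draw from $\mu$. The payoff is $g(x)=x$, and $\Psi$ consists of the constants.

Here $P\phi=(1-h)\phi+h\mu(\phi)$ lies in $\Psi+\R\phi$. Reinforced regression of full depth is therefore \emph{exact}, and any error is due to the limited depth.

\begin{theorem}\label{thm:sell}
There are absolute constants $\theta,q_0,c>0$ such that the following holds for $0<q\le q_0$ and all $I,J\ge1$.
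\begin{enumerate}
\item[(a)] If $I+1\le cqJ$, algorithm A overestimates the price by more than $\theta$.
\item[(b)] If $(J-I)(q/2000)^I\ge4$, algorithm B overestimates the price by more than $\theta$.
\item[(c)] If $J(4q)^I\le\theta$, algorithm B satisfies $0\le v_j^{(I)}-v_j^*\le J(4q)^I$ and $G\subset\Ex_j$ for all $j<J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $\theta$ and $q_0$ are sufficiently small. We have $\mu(g)=1/2+O(q)$. The offer changes at all with probability at most $\theta$, so
\begin{equation}\label{eq:true}
\mu(v_j^*)\le\mu(g)+\theta,\qquad \mu(g)+2\theta\le3/5 .
\end{equation}

\emph{Step 1: algorithm A.} Non-decreasing functions have non-negative covariance, and $P$ preserves monotonicity. By induction all $v_j^{(i)}$ are non-decreasing and all reinforcement coefficients are non-negative. Theorem~\ref{thm:A2} applies with $\nu=\mu$, the set $G\cup\{0\}$, $L=2$ and $\eta=1/16$. So for some date $j$ and some constant $\psi$,
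\[
\mu\bigl(|v_j^{(I)}-\psi|\one_{G\cup\{0\}}\bigr)\le\zeta\coloneqq576(I+1)/J .
\]
As $v_j^{(I)}\ge2/3$ on $G$, we get $\psi\ge2/3-\zeta/q$. The price is at least $\mu(v_j^{(I)})\ge v_j^{(I)}(0)\ge\psi-4\zeta$. With \eqref{eq:true} this proves (a).

\emph{Step 2: one regression.} Identify $w=(w_0,w_1)\in\mathcal W=[0,3/5]\times[1,2]$ with the function that equals $w_0$ at $0$, $w_1$ at $1$, and $g$ on $G$. Let $|\cdot|$ be the maximum norm on $\R^2$. The element of $\Psi+\R w$ with end values $u\in\R^2$ equals $e_w(x)\cdot u$ on $G$, where
\[
e_w(x)=\frac{(w_1-x,\ x-w_0)}{w_1-w_0}.
\]
The entries of $e_w(x)$ sum to $1$ and are at least $1/30$. Let $\Sigma(w)$ be the average of $e_we_w^\top$ over $G$. For $v\in\mathcal W$, the end values of $\Pi[w]v$ solve the normal equation $p(u-v)+q\Sigma(w)(u-w)=0$. They are
\[
F(w)=v+qM(w)(w-v),\qquad M(w)=(p+q\Sigma(w))^{-1}\Sigma(w)=2\Sigma(w)+O(q),
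\]
and $M$ is Lipschitz on $\mathcal W$, uniformly in $q$.

Consider the convex cone $\mathcal C=\{z:z_0\ge0,\ z_1\ge-z_0/100\}$. For $z\in\mathcal C$ we have $e_w(x)\cdot z\ge|z|/50$, so both entries of $M(w)z$ lie in $[|z|/1000,\,3|z|]$. Since $e_w(x)\cdot w=x$, it follows that
\begin{equation}\label{eq:onG}
w-v\in\mathcal C\quad\Longrightarrow\quad F(w)\ge v\ \text{ and }\ \Pi[w]v\le g\text{ on }G .
\end{equation}
Moreover,
\[
F(w)-F(w')=qM(w)(w-w')+q\bigl(M(w)-M(w')\bigr)(w'-v).
\]
Hence, if $w-w'\in\mathcal C$ and $|w'-v|\le8q$, then in both entries
\begin{equation}\label{eq:bilip}
\frac q{2000}|w-w'|\le(1-h)\bigl(F(w)-F(w')\bigr)\le4q|w-w'| .
\end{equation}

\emph{Step 3: the gaps between levels.} At a given date, algorithm B applies the same map $F$ to all levels. Suppose that
\begin{equation}\label{eq:hyp}
\mu(v_n^{(I)})\le\mu(g)+2\theta\qquad\text{for all }n>j .
\end{equation}
We claim that all $v_j^{(i)}$ belong to $\mathcal W$, and that the gaps $\Delta_j^{(i)}=v_j^{(i)}-v_j^{(i+1)}$, $0\le i<I$, satisfy
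\begin{equation}\label{eq:gaps}
\Delta_j^{(i)}\in\mathcal C,\qquad|\Delta_j^{(i)}|\le(4q)^i,\qquad
|\Delta_j^{(i)}|\ge\tfrac14(q/2000)^i\ \text{ if }i<J-j .
\end{equation}
This is clear for $j=J$. Assume it at date $j+1$, and put $v=v_{j+1}^{(I)}$ and $m=\mu(v)$. By \eqref{eq:hyp} and $v\ge g$, we have $v=(0,1)+O(\theta)$ and $m=1/2+O(\theta+q)$. Summing gaps shows that $v_{j+1}^{(i)}-v\in\mathcal C$, with norm at most $8q$ if $i\ge1$.

Since $m\le3/5$, level zero is $v_j^{(0)}=(m,1)$. For $i\ge1$, \eqref{eq:onG} gives $c_j^{(i)}\le(1-h)g+hm<g$ on $G$, and the end values are
\[
v_j^{(i)}=\max\Bigl((0,1),\ (1-h)F\bigl(v_{j+1}^{(i-1)}\bigr)+h(m,m)\Bigr)=(0,1)+O(\theta+q).
\]
So all levels lie in $\mathcal W$, and $\Delta_j^{(0)}=(1/2,0)+O(\theta+q)$ satisfies \eqref{eq:gaps}. The maximum is monotone and $1$-Lipschitz, and by \eqref{eq:onG} it leaves the first entry unchanged. Thus \eqref{eq:bilip} carries \eqref{eq:gaps} from $\Delta_{j+1}^{(i-1)}$ to $\Delta_j^{(i)}$. This proves the claim.

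Next apply \eqref{eq:bilip} with $w=v_{j+1}^{(I-1)}$ and $w'=v=F(v)$. Under \eqref{eq:hyp} we obtain
\begin{align}
&0\le v_j^{(I)}-\max\bigl(g,Pv_{j+1}^{(I)}\bigr)\le(4q)^I,\label{eq:up}\\
&v_j^{(I)}(0)\ge v_{j+1}^{(I)}(0)+\tfrac14(q/2000)^I\qquad\text{if }j<J-I,\label{eq:low}
\end{align}
where \eqref{eq:low} uses $m\ge v(0)$.

\emph{Step 4: proof of (b) and (c).} The map $\phi\mapsto\max(g,P\phi)$ is monotone and non-expansive in the supremum norm. In case (c), backward induction with \eqref{eq:up} gives $0\le v_j^{(I)}-v_j^*\le(J-j)(4q)^I\le\theta$, and by \eqref{eq:true} this maintains \eqref{eq:hyp}. Step 3 also shows that $G\subset\Ex_j$.

In case (b), if \eqref{eq:hyp} held for $j=0$, then \eqref{eq:low} would give $v_0^{(I)}(0)\ge1$, contradicting $v_0^{(I)}\in\mathcal W$. So $\mu(v_n^{(I)})>\mu(g)+2\theta$ for some $n$. By Lemma~\ref{lem:budget} the price is at least as large, and \eqref{eq:true} gives (b).
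\end{proof}

\begin{remark}\label{rem:sharp}
The example shows that Theorem~\ref{thm:B} is sharp up to constants. It satisfies Assumption~\ref{ass:B} with $L=96$ and $\alpha=1$, uniformly in $q$. Conditions (i) and (ii) are trivial, and (iii) reduces to $h^2\le2h-h^2$. For (iv) let $|\lambda|+|\psi|=1$. Then either $|\lambda|\ge1/4$ and the sublevel set has length at most $8t$, or $|\lambda x+\psi|\ge1/2$ on $G$. Given $I,J\ge1$, choose $q=\min(q_0,\frac14(\theta/J)^{1/I})$. Theorem~\ref{thm:sell}(c) gives
\[
\frac1J\sum_{j<J}\mu(G\cap\Ex_j)=q\ge\min(q_0,\theta/4)\,J^{-2/(I+1)} .
\]
\end{remark}

\subsection{Conclusions}

In the settings above, a fixed depth does not survive refinement of the time grid, and the choice of regression target decides how fast the depth must grow. Algorithm A can require a depth proportional to $J$, which removes the saving that the hierarchy was designed for. Algorithm B requires a depth of order at least $\log J$, and in the asset selling problem this is enough. By the cost analysis of \cite[Section 5]{BBH+20}, the work per sample path is then $O(J\log^2J)$, against $O(J^2)$ at full depth.

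The results have the following limits. They concern exact projections and a fixed basis, and the constants are too crude to predict behaviour at moderate $J$. We do not claim that logarithmic depth suffices for every problem. Theorem~\ref{thm:B} excludes payoffs that locally belong to $\Psi$, so it does not cover the max-call with the bases $\Psi_n$. Finally, we have studied computed prices and exercise regions. A diffusion can hit a region of small probability, so the value of the resulting stopping rule needs a separate analysis.

\begin{thebibliography}{BBH+20}

\bibitem[BB96]{BB96} H.~H. Bauschke and J.~M. Borwein. On projection algorithms for solving convex feasibility problems. \emph{SIAM Rev.}, 38(3):367--426, 1996.

\bibitem[BBH+20]{BBH+20} C.~Bayer, D.~Belomestny, P.~Hager, P.~Pigato, J.~Schoenmakers, and V.~Spokoiny. Reinforced optimal control. arXiv:2011.12382, 2020.

\bibitem[Bel11]{Bel11} D.~Belomestny. Pricing Bermudan options by nonparametric regression: optimal rates of convergence for lower estimates. \emph{Finance Stoch.}, 15(4):655--683, 2011.

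\bibitem[BG73]{BG73} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7:345--356, 1973.

\bibitem[BSSZ20]{BSSZ20} D.~Belomestny, J.~Schoenmakers, V.~Spokoiny, and B.~Zharkynbay. Optimal stopping via reinforced regression. \emph{Commun. Math. Sci.}, 18(1):109--121, 2020.

\bibitem[CCW99]{CCW99} A.~Carbery, M.~Christ, and J.~Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.}, 12(4):981--1015, 1999.

\bibitem[FL26]{FL26} M.~Fathi and C.-G. Lee. Approximate dynamic programming with basis function learning. arXiv:2611.24737, 2026.

\bibitem[Gla04]{Gla04} P.~Glasserman. \emph{Monte Carlo Methods in Financial Engineering}. Springer, 2004.

\bibitem[KN63]{KN63} S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.}, 13:1251--1279, 1963.

\bibitem[PPLL07]{PPLL07} R.~Parr, C.~Painter-Wakefield, L.~Li, and M.~Littman. Analyzing feature generation for value-function approximation. In \emph{Proceedings of ICML}, 2007.

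\bibitem[Ste14]{Ste14} L.~Stentoft. Value function approximation or stopping time approximation: a comparison of two recent numerical methods for American option pricing using simulation and regression. \emph{J. Comput. Finance}, 18(1), 2014.

\bibitem[TVR01]{TVR01} J.~N. Tsitsiklis and B.~Van Roy. Regression methods for pricing complex American-style options. \emph{IEEE Trans. Neural Netw.}, 12(4):694--703, 2001.

\end{thebibliography}

\end{document}
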